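# Minimax Rates for Resolution-Wise Regression and the Price of a Coherent Prediction Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Resolution-wise regression fits a sparse logistic model to each of the $2^d-1$ binary resolutions of a response and projects the fits onto a histogram. For $s$-sparse models, the existing excess risk bound is of order $2^ds\sqrt{\log n/n}$. We replace the projection by a sequential reconciliation step. Suppose the resolution probabilities are bounded away from zero and one by a known constant, and let $L$ be the number of patterns. Then a single histogram satisfies an oracle inequality for all resolutions, with leading constant one and remainder of order $\{s\log(eL/s)+d\}/n$. The design is arbitrary and the models may be misspecified. For $s\ge2$, and under mild lower bounds on the number of covariates, we prove that this rate is minimax. The term $d/n$ is the price of coherence: separate regressions avoid it, but no estimator that reports a probability distribution can. Under the same conditions, the minimax $L_1$ rate for the cell probabilities is $\{2^ds\log(eL/s)/n\}^{1/2}$. The estimator attaining these rates enumerates supports. The reconciliation step can also be applied directly to lasso fits.

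**KEYWORDS:** Binary expansion; Coherence; Conditional distribution; Minimax rate; Oracle inequality

## 1. Introduction

Let $\dot B_1,\dots,\dot B_d\in\{-1,1\}$ be the leading binary digits of a response after its distribution function transformation. Their $2^d-1$ products $\dot B_{(m)}$ are called resolutions. Building on the binary expansion statistics of Zhang (2019), Li et al. (2022) proposed the models

$$\log\frac{P(\dot B_{(m)}=1\mid A)}{P(\dot B_{(m)}=-1\mid A)}=\beta_m^TA, \tag{1}$$

where $A\in\{-1,1\}^L$ collects binary patterns of the covariates. They fit each model by screening and the lasso. The fits need not be *coherent*, that is, they need not come from one distribution. A histogram $\hat p$ is therefore obtained by an $\ell_1$ projection.

Their main result, Theorem 3, bounds the excess logistic risk of $\hat p$ at resolution $m$:

$$\mathcal E_m(\hat p)+\lambda_m\|\hat\beta_m-\beta_m^0\|_1\le 6\mathcal E_m(f_m^0)+\frac{16\lambda_m^2s_m}{c_m\phi_m^2}+\frac{32\lambda Ks2^{d}}{c\phi^2}. \tag{2}$$

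Here $\lambda_m$ is the tuning parameter, $s_m$ the sparsity, and $\phi_m$ a compatibility constant. The constants $c_m$ and $K$ depend on bounds for the probabilities, and unsubscripted symbols denote worst cases over $m$. The result is stated for fixed $d$, under five assumptions that include a minimum marginal signal and a compatibility condition. The last term comes from the projection. It is of order $2^ds\sqrt{\log n/n}$, so it loses the fast rate of the lasso and grows exponentially with the depth.

For one sparse regression, the benchmark rate is $s\log(eL/s)/n$ (Rigollet and Tsybakov 2011; Abramovich and Grinshtein 2019). Izbicki and Lee (2017) also estimate a conditional density by regressing its series coefficients, and they study integrated squared error. Bilodeau, Foster, and Roy (2023) and Louati (2026) obtain minimax rates for the Kullback–Leibler risk of a whole conditional law. These results concern one loss, whereas (2) asks one distribution to be accurate under exponentially many losses.

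The closest work on that question is prediction with expert evaluators' advice (Chernov and Vovk 2009; Chernov et al. 2010). There, defensive forecasting competes with each expert under that expert's own loss, and averaging the forecasts gives risk bounds in expectation. Such averaging does not in general preserve fast rates with high probability. Wintenberger (2017) and van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023) repair this for a single loss. Sun et al. (2026) study fast rates when the objectives are subpopulations. Our reconciliation step combines defensive forecasting with a damped update in the spirit of these corrections.

In this article, we determine the optimal form of (2) when the resolution probabilities are bounded away from zero and one. There are three main findings.

1. After the projection is replaced, the last term of (2) becomes $O\{(d+\log(1/\delta))/n\}$ with probability $1-\delta$. If the lasso is replaced as well, the signal, compatibility and correct specification conditions can all be dropped.
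2. For $s\ge2$ and sufficiently many covariates, the minimax excess risk is of order $\{s\log(eL/s)+d\}/n$ for histograms and $s\log(eL/s)/n$ for separate regressions. The same histogram is minimax for the cell probabilities and for the conditional distribution function.
3. No projection that uses only the fitted values at the prediction point has a comparable guarantee. Every such rule can inflate the largest excess risk of the fits by a factor of order $2^d$.

To our knowledge, the minimax rates and the separation between coherent and incoherent estimators are new. A cost of a similar kind appears in differential privacy, when noisy counts must come from a nonnegative table (Abowd et al. 2021). Here it arises from sampling alone.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. Methodology

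### 2.1. Resolutions, Patterns and Risks

Put $N=2^d$ and $M=N-1$. Label the cell of the response by $V\in\{0,1\}^d$, where $\dot B_k=(-1)^{V_k}$. The resolutions are then $\chi_m(V)=(-1)^{m\cdot V}$ for $m\in\mathcal M=\{0,1\}^d\setminus\{0\}$. The depth $d(m)$ is the position of the last nonzero coordinate of $m$.

The pattern vector $A$ is a function of the digits of $q$ covariates, and it contains the first digit of each. We observe iid copies $(A_t,V_t)$, $t\le n$, with $n\ge3$. Thus the marginal transformations are treated as known. The upper bounds hold for any fixed discretization, so they also apply conditionally when the transformations are estimated from a separate sample.

A *histogram* $p$ assigns a probability vector $p(\cdot\mid a)$ on $\{0,1\}^d$ to each pattern vector $a$. It induces

$$p_m(b\mid a)=\sum_{y:\chi_m(y)=b}p(y\mid a),\qquad e_m(a)=p_m(1\mid a)-p_m(-1\mid a).$$

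Hadamard inversion gives $p(y\mid a)=N^{-1}\{1+\sum_me_m(a)\chi_m(y)\}$. A superscript $0$ marks the true conditional law of $V$ given $A$.

The excess risk of a binary forecast $r(b\mid a)$ for resolution $m$ is

$$\mathcal E_m(r)=\mathbb E\log\frac{p_m^0(\chi_m(V)\mid A)}{r(\chi_m(V)\mid A)},$$

where the expectation is over a new observation. We write $\mathcal E_m(p)$ for $r=p_m$, $\mathcal E_m(f)$ for $r(b\mid a)=1/(1+e^{-bf(a)})$, and $\mathcal E_m(\beta)$ for $f(a)=\beta^Ta$. Pinsker's inequality gives

$$\mathcal E_m(p)\ge\tfrac12\mathbb E\{e_m(A)-e_m^0(A)\}^2. \tag{3}$$

Fix $\varepsilon\in(0,1/4]$, and set

$$R=\log\frac{1-\varepsilon}{\varepsilon},\qquad \mathcal B=\{\beta\in\mathbb R^L:|\beta^TA|\le R\text{ a.s.}\},\qquad \psi(s)=s\log(eL/s),$$

with $\psi(0)=0$. The estimator does not need to know $\mathcal B$.

### 2.2. From Separate Forecasts to One Histogram

The reconciliation step takes $\nu$ observations and a countable family of strictly positive forecasts $r_i$, fixed before those observations are seen. Forecast $r_i$ concerns resolution $m_i$, and every resolution has at least one forecast. The initial weights are $W_{0,i}=v_i>0$, with $\sum_iv_i\le1$.

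Let $\mathcal C$ be the compact convex set of probability vectors with $p_m(b)\ge\varepsilon$ for all $m$ and $b$. Put $\eta=1/\{2+\log(1/\varepsilon)\}$. For $t=1,\dots,\nu$, define

$$p^{(t)}(\cdot\mid a)=\arg\max_{p\in\mathcal C}\sum_iW_{t-1,i}\sum_{b=\pm1}r_i(b\mid a)\log p_{m_i}(b), \tag{4}$$

$$W_{t,i}=W_{t-1,i}\left\{1-\eta+\eta\,\frac{r_i(b_{t,i}\mid A_t)}{p^{(t)}_{m_i}(b_{t,i}\mid A_t)}\right\},\qquad b_{t,i}=\chi_{m_i}(V_t). \tag{5}$$

The objective in (4) is strictly concave, so the maximizer is unique. The output is $\hat p=\nu^{-1}\sum_tp^{(t)}$.

Step (4) is a weighted Kullback–Leibler projection onto coherent forecasts (cf. Predd et al. 2009). Step (5) has the form of the Soft-Bayes update (Orseau, Lattimore, and Legg 2017). It increases the weight of any forecast that predicts its own resolution better than the current histogram does. We use the weights

$$w_m=4^{-d(m)}+\frac1{2M},\qquad \pi_S=\frac13\Big(\frac23\Big)^{|S|}\binom L{|S|}^{-1},\quad S\subset\{1,\dots,L\}.$$

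Each family sums to at most one.

### 2.3. The Regressions

Let $\ell(z,b)=\log(1+e^{-bz})$ and $\nu=\lfloor n/3\rfloor$. Fix a resolution $m$, a support $S$, a time $t$ and a point $a$. Minimize $\sum_{i<t}\ell(\beta^TA_i,\chi_m(V_i))$ over vectors $\beta$ supported in $S$, subject to

$$|\beta^TA_i|\le R\quad(i<t),\qquad |\beta^Ta|\le R.$$

Let $f_t(a)=\beta^Ta$ for the minimizer of smallest norm, and put $\hat f_{m,S}=\nu^{-1}\sum_{t=\nu+1}^{2\nu}f_t$. The use of the prediction point in the fit follows Forster and Warmuth (2002). The suffix average follows Aden-Ali et al. (2023).

**Algorithm 1**

*Step 1.* Compute all $\hat f_{m,S}$ from the first $2\nu$ observations.

*Step 2.* Give the logistic forecast of $\hat f_{m,S}$ the initial weight $w_m\pi_S$.

*Step 3.* Run (4)–(5) on the next $\nu$ observations and return $\hat p$.

## 3. Theoretical Studies

### 3.1. Oracle Inequalities

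**Assumption 1.** For every $m$, $\varepsilon\le p_m^0(1\mid A)\le1-\varepsilon$ almost surely.

This corresponds to Assumption 4 of Li et al. (2022), with a common known constant. We first bound the cost of reconciling arbitrary forecasts.

**Theorem 1.** *Under Assumption 1, the output of (4)–(5) satisfies*

$$\mathbb E\sum_iv_i\exp\Big[\frac{\eta\nu}2\{\mathcal E_{m_i}(\hat p)-\mathcal E_{m_i}(r_i)\}\Big]\le1.$$

*Without Assumption 1, the same bound holds with right side $\exp\{\eta\nu\varepsilon/(1-2\varepsilon)\}$.*

Taking one forecast per resolution with weight $w_m$, Markov's inequality gives the following.

**Corollary 1.** *Let $\hat f_m$, $m\in\mathcal M$, be any fits computed from one part of the sample, and reconcile them on $\nu$ other observations. Under Assumption 1, with conditional probability at least $1-\delta$, for all $m$,*

$$\mathcal E_m(\hat p)\le\mathcal E_m(\hat f_m)+\frac{2\{2+\log(1/\varepsilon)\}}{\nu}\{d(m)\log4+\log(1/\delta)\}. \tag{6}$$

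The first two terms on the right of (2) are the bound for the lasso fit itself (Li et al. 2022, Lemma 6, quoted from Bühlmann and van de Geer 2011). Suppose their screening and lasso are run on half of the sample. Whenever that lasso bound holds, (6) yields (2), coefficient error included, with its last term replaced by the remainder in (6). A prediction then requires $\nu$ concave programs in $2^d$ variables.

Algorithm 1 also removes the conditions needed by the screening and the lasso. Put $\gamma=\varepsilon(1-\varepsilon)\lfloor n/3\rfloor/12$, so that $\gamma\ge\varepsilon n/80$.

**Theorem 2.** *Under Assumption 1, for any deterministic $\beta_m\in\mathcal B$, the output of Algorithm 1 satisfies*

$$\mathbb E\sum_mw_m\exp\big[\gamma\{\mathcal E_m(\hat p)-\mathcal E_m(\beta_m)\}-\psi(\|\beta_m\|_0)\big]\le2. \tag{7}$$

*In particular, with probability at least $1-\delta$, for all $m$,*

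$$\mathcal E_m(\hat p)\le\min_{\beta\in\mathcal B}\Big[\mathcal E_m(\beta)+\frac{80}{\varepsilon n}\{\psi(\|\beta\|_0)+d(m)\log4+\log(2/\delta)\}\Big]. \tag{8}$$

The bound for a resolution depends only on its own depth and sparsity. It is unaffected by the total depth $d$ and by misspecification at other resolutions. At the cost of logarithmic factors, Assumption 1 can be dropped too.

**Corollary 2.** *There are a histogram estimator and a universal constant $C$ such that, for every law of $(A,V)$, with probability at least $1-\delta$, for all $m$ and all $\beta\in\mathbb R^L$,*

$$\mathcal E_m(\hat p)\le\mathcal E_m(\beta)+\frac{C\log n}{n}\Big[\|\beta\|_0\log\{nL(2+\|\beta\|_\infty)\}+d(m)+\log(1/\delta)\Big].$$

### 3.2. Minimax Rates

Let $\mathcal P_s$ be the class of laws with uniform marginals for which (1) holds at every resolution, with $\beta_m\in\mathcal B$ and $\|\beta_m\|_0\le s$. The dependence among the covariates is unrestricted.

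Let $F_p(\cdot\mid a)$ be the distribution function of the piecewise constant density on $[0,1]$ given by $p(\cdot\mid a)$. Define

$$D_1(p,p')=\mathbb E\|p(\cdot\mid A)-p'(\cdot\mid A)\|_1,\qquad D_F(p,p')^2=\mathbb E\int_0^1\{F_p(u\mid A)-F_{p'}(u\mid A)\}^2du.$$

Below, $\hat p$ ranges over all histogram estimators. The symbol $\hat r$ ranges over all families of estimated binary forecasts, coherent or not.

**Theorem 3.** *Suppose $2\le s\le q$, $q\ge300\log(4d)$, and $\log(eL/s)\le C_0\log(eq/s)$. Then, with constants depending only on $\varepsilon$ and $C_0$,*

$$\text{(a)}\quad\inf_{\hat r}\sup_{\mathcal P_s}\max_m\mathbb E\,\mathcal E_m(\hat r_m)\asymp1\wedge\frac{\psi(s)}n,$$

$$\text{(b)}\quad\inf_{\hat p}\sup_{\mathcal P_s}\max_m\mathbb E\,\mathcal E_m(\hat p)\asymp\inf_{\hat p}\sup_{\mathcal P_s}\mathbb E\max_m\mathcal E_m(\hat p)\asymp1\wedge\frac{\psi(s)+d}n,$$

$$\text{(c)}\quad\inf_{\hat p}\sup_{\mathcal P_s}\mathbb E\,D_1(\hat p,p^0)\asymp1\wedge\sqrt{\frac{2^d\psi(s)}n},$$

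$$\text{(d)}\quad\inf_{\hat p}\sup_{\mathcal P_s}\mathbb E\,D_F(\hat p,p^0)\asymp1\wedge\sqrt{\frac{\psi(s)}n}.$$

*Algorithm 1 attains (b), (c) and (d) simultaneously, without knowledge of $s$. All upper bounds hold for every $1\le s\le L$, without the conditions on $q$.*

The last condition of the theorem holds when $L=q$. It also holds, with $C_0=8$, for the full dictionary of main effects and two-way interactions of Li et al. (2022), provided that $s\le\sqrt q$ and the covariate depth $d_X$ satisfies $2^{d_X}\le q$.

The bound (2) tends to zero only if $2^ds=o(\sqrt{n/\log n})$. In the setting of Theorem 3, uniform resolution-wise consistency is possible exactly when $\psi(s)+d=o(n)$. Consistency of the cell probabilities in $L_1$ is possible exactly when $2^d\psi(s)=o(n)$.

In (a) and in the first quantity of (b), the maximum is outside the expectation. The extra term $d/n$ is therefore not the usual cost of a union bound. It comes only from the requirement that the forecasts form a distribution. At large depths, it persists for independent covariates, whose patterns are orthonormal.

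**Theorem 4.** *There are universal constants $c,C>0$ such that, if $\min(d,q)\ge C\log(2n)$, every histogram estimator satisfies*

$$\max_m\mathbb E\,\mathcal E_m(\hat p)\ge c\,(1\wedge d/n)$$

*for some law in $\mathcal P_1$ with independent covariates.*

On the same class, separate regressions achieve $O\{\log(eL)/n\}$.

### 3.3. Pointwise Projections

The $\ell_1$ projection of Li et al. (2022) applies a fixed map to the fitted expectations at the prediction point. No choice of this map gives an analogue of Corollary 1.

**Proposition 1.** *Let $d\ge2$, $q\ge d+1$ and $0<\rho\le1$. Let $\Phi$ be any map from $(-1,1)^M$ to probability vectors. There are a law in $\mathcal P_1$ and forecasts $\tilde r_m$, with expectation vector $\tilde e(a)$, such that*

$$\max_m\mathcal E_m(\tilde r_m)\le\frac{\rho}{2(2^d-2)},\qquad\max_m\mathcal E_m(\Phi\circ\tilde e)\ge\frac\rho{144}.$$

Thus a factor of order $2^d$ cannot be avoided by an analysis of such a rule that uses only the accuracy of the fits. The proposition does not assert that lasso fits realize this worst case.

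## 4. Conclusion

When the resolution probabilities are bounded away from zero and one, the cost of assembling resolution-wise regressions into a distribution is additive and of order $d/n$. Under the conditions of Theorem 3, this order is exact, and the resulting histogram is also minimax for the cell probabilities and the distribution function.

Three limits remain. We have not optimized the dependence on $\varepsilon$. Algorithm 1 enumerates supports, and the lasso version of Corollary 1 still needs the usual conditions for its first stage. For independent covariates, we have established the price of coherence only when $d$ is at least a constant multiple of $\log n$.

## Appendix

We write $\mathbb E_{t-1}$ for conditional expectation given the observations before time $t$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_\nu$ be adapted and integrable, with $\xi_t\le h$ for a constant $h>0$. Put $\eta=1/(2+h)$ and $W=\prod_t(1-\eta+\eta e^{\xi_t})$. Then*

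$$\mathbb E\exp\Big(\frac\eta2\sum_t\mathbb E_{t-1}\xi_t\Big)\le(\mathbb EW)^{1/2}.$$

**Proof.** Let $g=e^\xi-1$ with $\xi\le h$. We claim that $\xi\le g/(1+\eta g)$. If $\xi\le0$, then

$$\frac g{1+\eta g}\ge\frac g{1+g/2}=2\tanh(\xi/2)\ge\xi.$$

If $0<\xi\le h$, then $g\ge\xi+\xi^2/2$, and so

$$\frac1g+\eta\le\frac2{\xi(2+\xi)}+\frac1{2+\xi}=\frac1\xi.$$

The claim is equivalent to $(1+\eta g)^{-1}\le1-\eta\xi$. Therefore

$$\mathbb E_{t-1}(1-\eta+\eta e^{\xi_t})^{-1}\le\exp(-\eta\mathbb E_{t-1}\xi_t).$$

Iterating gives $\mathbb E\{W^{-1}\exp(\eta\sum_t\mathbb E_{t-1}\xi_t)\}\le1$. The Cauchy–Schwarz inequality finishes the proof. □

### Proof of Theorem 1

The first-order condition for (4) states that, for all $a$ and all $p\in\mathcal C$,

$$\sum_iW_{t-1,i}\sum_bp_{m_i}(b)\frac{r_i(b\mid a)}{p^{(t)}_{m_i}(b\mid a)}\le\sum_iW_{t-1,i}. \tag{9}$$

Under Assumption 1 we may take $p=p^0(\cdot\mid a)$. This gives $\mathbb E_{t-1}\sum_iW_{t,i}\le\sum_iW_{t-1,i}$, and hence $\mathbb E\sum_iW_{\nu,i}\le1$.

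In general, $p=(1-2\varepsilon)p^0(\cdot\mid a)+2\varepsilon/N$ belongs to $\mathcal C$, and $p_m\ge(1-2\varepsilon)p_m^0$. By (9), the expected total weight then grows by a factor of at most $1+2\eta\varepsilon/(1-2\varepsilon)$ at each step.

Let $\xi_{t,i}$ be the logarithm of the ratio in (5). Then $\xi_{t,i}\le\log(1/\varepsilon)$. By convexity of the logarithmic loss,

$$\sum_t\mathbb E_{t-1}\xi_{t,i}=\sum_t\{\mathcal E_{m_i}(p^{(t)})-\mathcal E_{m_i}(r_i)\}\ge\nu\{\mathcal E_{m_i}(\hat p)-\mathcal E_{m_i}(r_i)\}.$$

By Lemma 1, the expectation in the theorem is at most

$$\sum_iv_i(\mathbb EW_{\nu,i}/v_i)^{1/2}\le\Big(\mathbb E\sum_iW_{\nu,i}\Big)^{1/2}.$$

Both claims follow. □

The next lemma is an auxiliary bound for one regression. Its proof adapts the forward and reverse martingale argument of Aden-Ali et al. (2023); see also Mathiasen, Qian, and Zhivotovskiy (2026).

**Lemma 2.** *If $\beta\in\mathcal B$ is supported in $S$, then*

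$$\mathbb E\exp[2\gamma\{\mathcal E_m(\hat f_{m,S})-\mathcal E_m(\beta)\}]\le2^{|S|/2}.$$

**Proof.** Put $\mu=\varepsilon(1-\varepsilon)$ and $\ell_i(z)=\ell(z,\chi_m(V_i))$. On $[-R,R]$ we have $|\ell_i'|\le1$ and $\ell_i''\ge\mu$. Hence $e^{-\mu\ell_i}$ is concave there. The range of $\ell_i$ on this interval has length $R$, and $\mu R\le Re^{-R}\le1/e$.

Fix the first $t$ observations. Let $\mathcal V\subset\mathbb R^t$ be the space of fitted values $(\theta^TA_i)_{i\le t}$ for $\theta$ supported in $S$. Let $h_1,\dots,h_t$ be the diagonal entries of the orthogonal projection onto $\mathcal V$. Then $\sum_ih_i\le|S|$, and $u_i^2\le h_i\|u\|_2^2$ for $u\in\mathcal V$.

Let $z$ minimize $F(z)=\sum_i\ell_i(z_i)$ over $\mathcal K=\mathcal V\cap[-R,R]^t$. Let $z^{(i)}\in\mathcal K$ be the fitted vector from Section 2.3 when $A_i$ is the prediction point and the other $t-1$ observations are the data. It minimizes $F$ with its $i$th term omitted.

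Put $u=z^{(i)}-z$ and $\Delta_i=\ell_i(z_i^{(i)})-\ell_i(z_i)$. Strong convexity and the two minimizing properties give

$$\frac\mu2\|u\|_2^2\le F(z^{(i)})-F(z)\le\Delta_i\le|u_i|\le\sqrt{h_i}\,\|u\|_2.$$

Thus $0\le\mu\Delta_i\le2h_i$.

The vector $z^*=(\beta^TA_i)_{i\le t}$ lies in $\mathcal K$ almost surely. Concavity of $e^{-\mu\ell_i}$ and optimality of $z$ give

$$\sum_ie^{\mu\{\ell_i(z_i)-\ell_i(z_i^*)\}}\le t-\mu\nabla F(z)^T(z^*-z)\le t.$$

Replacing $z_i$ by $z_i^{(i)}$ increases the $i$th term by at most $e^{1/e}\mu\Delta_i\le3h_i$. The resulting sum is at most $t+3|S|$.

Now set $\xi_t=\mu\{\ell_t(f_t(A_t))-\ell_t(\beta^TA_t)\}\le1$. Let $\mathcal G_t$ be generated by the unordered first $t$ observations together with all later observations. By exchangeability,

$$\mathbb E(2/3+e^{\xi_t}/3\mid\mathcal G_t)\le1+|S|/t.$$

For $t'>t$, the variable $\xi_{t'}$ is $\mathcal G_t$-measurable. Conditioning successively for $t=\nu+1,\dots,2\nu$, we obtain

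$$\mathbb E\prod_{t=\nu+1}^{2\nu}(2/3+e^{\xi_t}/3)\le\prod_{t=\nu+1}^{2\nu}(1+|S|/t)\le2^{|S|}.$$

By convexity, $\sum_t\mathbb E_{t-1}\xi_t\ge\mu\nu\{\mathcal E_m(\hat f_{m,S})-\mathcal E_m(\beta)\}$. Apply Lemma 1 with $h=1$, noting that $\mu\nu/6=2\gamma$. □

### Proof of Theorem 2

Let $S_m$ be the support of $\beta_m$, and put $s_m=|S_m|$. Apply Theorem 1 conditionally on the first $2\nu$ observations. We have $2\gamma\le\eta\nu/2$, and $x^\theta\le1-\theta+\theta x$ for $0\le\theta\le1$. Therefore

$$\mathbb E\sum_mw_m\pi_{S_m}\exp[2\gamma\{\mathcal E_m(\hat p)-\mathcal E_m(\hat f_{m,S_m})\}]\le1.$$

Lemma 2 gives

$$\mathbb E\sum_mw_m2^{-s_m/2}\exp[2\gamma\{\mathcal E_m(\hat f_{m,S_m})-\mathcal E_m(\beta_m)\}]\le1.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_mw_m\pi_{S_m}^{1/2}2^{-s_m/4}\exp[\gamma\{\mathcal E_m(\hat p)-\mathcal E_m(\beta_m)\}]\le1.$$

Since $\binom Ls\le e^{\psi(s)}$ and $s\le\psi(s)$, we have $\pi_{S_m}^{1/2}2^{-s_m/4}\ge3^{-1/2}e^{-\psi(s_m)}$. This proves (7).

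For (8), let $\beta_m$ minimize its right side, which is deterministic. Then use Markov's inequality and $w_m\ge4^{-d(m)}$. □

### Proof of Corollary 2

Take $\varepsilon=1/(4n)$ and use all $\nu=n$ observations in (4)–(5). For each $m$, $S$ and $z\in\mathbb Z^S$, include the logistic forecast with coefficients $z/(n|S|)$ on $S$. For empty $S$, use the zero vector. Give this forecast the weight

$$w_m\pi_S\prod_{j\in S}\frac1{3(1+|z_j|)^2}.$$

These weights sum to at most one. The second bound of Theorem 1 is at most $2$, and $1/\eta\le C\log n$.

Rounding any $\beta$ toward zero on the grid for its support changes the log-odds, and hence the risk, by at most $1/n$. The negative logarithm of the corresponding weight is at most $C[d(m)+\|\beta\|_0\log\{nL(2+\|\beta\|_\infty)\}]$. Markov's inequality gives the result. □

The lower bounds rest on two lemmas. In all constructions, unspecified digits are independent fair signs. They carry no information and can be treated as randomization of the estimator. In every law constructed, each first digit of a covariate is symmetric and each $e_m^0(A)$ has mean zero. Hence all marginals are uniform.

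**Lemma 3.** *Let $Z$ be uniform on $\{-1,1\}^J$. For $\theta=(j,m,\sigma)\in\{1,\dots,J\}\times\mathcal M\times\{-1,1\}$, let $V$ given $Z$ have law $N^{-1}\{1+\sigma\tau Z_j\chi_m(y)\}$. Let $k\ge1$ and $Q=e^{k\tau^2}$. Suppose*

$$0<\tau\le1/24,\qquad J\ge128\log(2k),\qquad N\ge Q^7\tau^{-20}.$$

*Then every possibly randomized histogram estimator based on at most $k$ observations satisfies*

$$\operatorname{avg}_\theta\mathbb E_\theta\{\hat e_m(Z)-\sigma\tau Z_j\}^2\ge\tau^2/4.$$

**Proof.** We may assume exactly $k$ observations and condition on any randomization. Write $Z^1,\dots,Z^k$ for the sample covariates and $Z$ for the independent prediction point. Put

$$\Gamma=\operatorname{avg}_\theta\mathbb E_\theta\{\sigma Z_j\hat e_m(Z)\}.$$

By Jensen's inequality, the average risk is at least $(\tau-\Gamma)^2$. It suffices to prove $\Gamma\le\tau/2$.

*Step 1: using coherence.* Under $P_0$, let $V$ be uniform and independent of $Z$. The likelihood ratio is

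$$\Lambda_\theta=\prod_{i\le k}\{1+\sigma\tau Z_j^i\chi_m(V_i)\},$$

and $\mathbb E_0\Lambda_\theta^2\le Q$. Both statements extend to $m=0$, with $\chi_0=1$. The terms with $m=0$ contribute nothing to the sum defining $\Gamma$, because $\hat e_0=1$ and $Z_j$ is centered. Therefore

$$\Gamma=\frac NM\,\mathbb E_0\sum_y\hat p(y\mid Z)G(y)\le2\,\mathbb E_0\max_y|G(y)|, \tag{10}$$

where $G(y)$ is the average of $\sigma Z_j\chi_m(y)\Lambda_\theta$ over all $j$, $\sigma$ and $m\in\{0,1\}^d$. The inequality uses that $\hat p(\cdot\mid Z)$ is a probability vector.

For $I\subset\{1,\dots,k\}$, write $Z_j^I=\prod_{i\in I}Z_j^i$ and $V_I=\sum_{i\in I}V_i\bmod2$. Expanding $\Lambda_\theta$ and using orthogonality of the $\chi_m$ gives

$$G(y)=\frac1J\sum_jZ_j\sum_{|I|\text{ odd}}\tau^{|I|}Z_j^I\,\mathbf 1\{V_I=y\}. \tag{11}$$

Let $r$ be the least integer with $\tau^{2r+2}Q\le\tau^8$. Then $r\ge3$ and $\tau^{-2r}\le Q\tau^{-8}$.

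*Step 2: collisions.* Let $\Omega$ be the event that the $V_I$ with $|I|\le r$ are distinct. For nonempty $I$, the vector $V_I$ is uniform. Hence

$$P_0(\Omega^c)\le\frac1N\sum_{l\le2r}\binom kl\le\frac{\tau^{-4r}Q}N\le\frac{Q^3\tau^{-16}}N.$$

For all $y$, $|G(y)|$ is bounded by the average of the $\Lambda_\theta$. Thus

$$\mathbb E_0\{\mathbf 1_{\Omega^c}\max_y|G(y)|\}\le\{QP_0(\Omega^c)\}^{1/2}\le\tau^2.$$

*Step 3: small sets.* On $\Omega$, at most one set with $|I|\le r$ contributes to (11) at each $y$. Its contribution is at most

$$\tau\max_i|Z^TZ^i|/J+\tau^3$$

in absolute value. The sub-Gaussian maximal inequality gives

$$\mathbb E_0\max_i|Z^TZ^i|/J\le\{2\log(2k)/J\}^{1/2}\le1/8.$$

*Step 4: large sets.* Let $T_j(y)$ be the inner sum of (11), restricted to $|I|>r$. Expand $\mathbb E_0\sum_yT_j(y)^4$ over quadruples of sets. A quadruple contributes

$$\tau^{|I_1|+\dots+|I_4|}\,\mathbb E_0\big(Z_j^{I_1}\cdots Z_j^{I_4}\big)\,P_0(V_{I_1}=\dots=V_{I_4}).$$

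The middle factor is zero or one. The last factor is at most $1/N$ unless all four sets coincide. Consequently,

$$\mathbb E_0\sum_yT_j(y)^4\le\sum_{|I|>r}\tau^{4|I|}+\frac1N\mathbb E_0\prod_i(1+\tau Z_j^i)^4\le\tau^{2r+2}Q+\frac{Q^7}N\le2\tau^8.$$

So $\mathbb E_0\max_y|T_j(y)|\le2^{1/4}\tau^2$.

Steps 2–4 give $\mathbb E_0\max_y|G(y)|\le\tau/8+3\tau^2\le\tau/4$. By (10), $\Gamma\le\tau/2$. □

**Lemma 4.** *Let $2\le s\le q$ and $1\le k\le d$. There is a finite family in $\mathcal P_s$, with a common design and with $e_m^0=0$ for $d(m)>k$, that has the following two properties. Its pairwise $D_1$ distances are at least*

$$c\,\big[1\wedge\{2^ks\log(eq/s)/n\}^{1/2}\big],$$

*where $c>0$ is universal. No test based on $n$ observations identifies its members with average probability above $2^{-1/4}$.*

**Proof.** By appending fair digits to the response, we may assume $k=d$.

*Step 1: the design.* Put $l=\lfloor\log_2\{1+(q-1)/(s-1)\}\rfloor\ge1$ and $K=(s-1)l$. Then $K\ge s\log(eq/s)/8$. Split $\{1,\dots,K\}$ into $s-1$ blocks of size $l$. Let $T$ be uniform on this set, and let $\zeta$ be an independent fair sign.

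As first digits of the covariates, take $\zeta$ and the variables $\zeta(1-2\cdot\mathbf 1\{T\in D\})$, where $D$ ranges over the nonempty subsets of each block. This uses $1+(s-1)(2^l-1)\le q$ covariates, and these digits determine $(\zeta,T)$. For every $D\subset\{1,\dots,K\}$, the variable $\zeta\mathbf 1\{T\in D\}$ is a linear combination of at most $s$ of them.

*Step 2: sign vectors that preserve positivity.* We use the entropy method of discrepancy theory (Spencer 1985). For $\sigma\in\{-1,1\}^M$, put $S_\sigma(y)=\sum_m\sigma_m\chi_m(y)$. Let $I_y$ be a nearest integer to $S_\sigma(y)/(100\sqrt M)$.

A nearest integer to $x$ has absolute value at most $4x^2$. For uniform $\sigma$, it follows that $\mathbb E|I_y|\le4\cdot10^{-4}$. By Gibbs' inequality, the entropy of $I_y$ is at most

$$5\,\mathbb E|I_y|+\log\sum_{j\in\mathbb Z}e^{-5|j|}<0.016.$$

The vector $(I_y)_y$ therefore has entropy at most $0.016N\le0.032M$. Its most likely value defines a set $\Sigma$ with $|\Sigma|\ge2^Me^{-0.032M}$ and

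$$|S_\sigma(y)-S_{\sigma'}(y)|\le100\sqrt M\qquad\text{for all }y\text{ and }\sigma,\sigma'\in\Sigma. \tag{12}$$

*Step 3: the family.* Fix $\sigma^0\in\Sigma$, and let $\tau^2=\min\{1/(2500M),K/(25n)\}$. For $(\sigma^1,\dots,\sigma^K)\in\Sigma^K$, define

$$p(y\mid\zeta,T)=N^{-1}\Big[1+\frac{\tau\zeta}2\{S_{\sigma^T}(y)-S_{\sigma^0}(y)\}\Big].$$

By (12), this is a probability vector. Its coefficients are $e_m=-\tau\sigma_m^0\zeta\mathbf 1\{\sigma_m^T\ne\sigma_m^0\}$. Each log-odds is thus a multiple of some $\zeta\mathbf 1\{T\in D\}$. By Step 1 and $\tau\le1/50$, the law belongs to $\mathcal P_s$.

By Hoeffding's inequality, a Hamming ball of radius $MK/4$ in $\{-1,1\}^{MK}$ has at most $2^{MK}e^{-MK/8}$ points. Greedy selection gives $J\ge e^{0.09MK}$ elements of $\Sigma^K$ at pairwise distances exceeding $MK/4$. In particular, $J\ge2$.

By (12) and Parseval's identity,

$$\frac1N\sum_y|S_\sigma(y)-S_{\sigma'}(y)|\ge\frac{4\operatorname{Ham}(\sigma,\sigma')}{100\sqrt M}\qquad(\sigma,\sigma'\in\Sigma).$$

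Averaging over $T$, the selected laws are separated in $D_1$ by at least $\tau\sqrt M/200$. This is of the required order.

Let $P_0$ have the same design and an independent uniform response. Each sample likelihood ratio with respect to $P_0$ has second moment at most $(1+M\tau^2)^n\le e^{0.04MK}\le J^{1/2}$. For any test $\hat\jmath$, the Cauchy–Schwarz inequality gives

$$\frac1J\sum_jP_j(\hat\jmath=j)\le J^{-3/4}\sum_jP_0(\hat\jmath=j)^{1/2}\le J^{-1/4}\le2^{-1/4}.\qquad\square$$

### Proof of Theorem 3

*Upper bounds.* On $\mathcal P_s$, (7) gives $\mathbb E\sum_mw_me^{\gamma\mathcal E_m(\hat p)}\le2e^{\psi(s)}$. Jensen's inequality and the two parts of $w_m$ yield

$$\gamma\,\mathbb E\,\mathcal E_m(\hat p)\le\psi(s)+d(m)\log4+\log2,$$

$$\gamma\,\mathbb E\max_m\mathcal E_m(\hat p)\le\psi(s)+\log(4M),\qquad\frac\gamma M\sum_m\mathbb E\,\mathcal E_m(\hat p)\le\psi(s)+\log4.$$

The second inequality proves (b). For (a), run Algorithm 1 with depth one on each binary response $\chi_m(V)$ separately.

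By the Cauchy–Schwarz inequality, Parseval's identity and (3),

$$D_1(\hat p,p^0)^2\le\sum_m\mathbb E_A\{\hat e_m(A)-e_m^0(A)\}^2\le2\sum_m\mathcal E_m(\hat p).$$

The third inequality above now proves (c).

For (d), regard $\chi_m$ as a function on $[0,1]$. If $d(m)=k$, its indefinite integral is the product of two factors. The first is a character of the first $k-1$ digits. The second is a tent function of period $2^{1-k}$ and height $2^{-k}$, common to all such $m$. These integrals are therefore orthogonal within each depth, with norms at most $2^{-k}$. Hence

$$\mathbb E\,D_F(\hat p,p^0)\le\sum_{k\le d}2^{-k}\Big\{2\sum_{d(m)=k}\mathbb E\,\mathcal E_m(\hat p)\Big\}^{1/2}\le C\sum_{k\ge1}2^{-k/2}\Big\{\frac{\psi(s)+k}{\gamma}\Big\}^{1/2}.$$

This proves (d). The truncation at a constant is valid because $\mathcal E_m(\hat p)\le\log(1/\varepsilon)$ and both distances are bounded.

*Lower bounds in (a), (c) and (d).* An estimator within less than half the minimal separation of the truth identifies it. Lemma 4 with $k=d$ therefore proves (c).

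For $k=1$, only the first resolution is active. Within that family, $D_1=\mathbb E|e_1-e_1'|$ and $D_F\ge D_1/\sqrt{12}$. This proves (d). It also bounds $\mathbb E|\hat e_1-e_1^0|$ from below for any estimator of the first resolution. Jensen's inequality and (3) then prove (a).

*Lower bound in (b).* By (a), it remains to obtain the order $1\wedge d/n$ when $d\ge100$. Put

$$J=\lfloor q/2\rfloor,\qquad\tau=1/24,\qquad k=2d,\qquad\rho=1\wedge d/n.$$

The conditions of Lemma 3 hold, since $J\ge128\log(4d)$ and $e^{14d/576}24^{20}\le2^d$.

Let $Z$ be uniform on $\{-1,1\}^J$, and let $H$ be an independent Bernoulli$(\rho)$ variable. Take $(Z,(1-2H)Z)$ as the first digits of $2J$ covariates. Let the response have conditional law

$$N^{-1}\{1+\sigma\tau HZ_j\chi_m(y)\}.$$

The variable $HZ_j$ is half the difference of two patterns, so these laws belong to $\mathcal P_2$.

Observations with $H=0$ carry no information about $(j,m,\sigma)$. By Markov's inequality, with probability at least $1/2$ at most $2d$ observations have $H=1$. Condition on the sample values of $H$, and on $H=1$ at the prediction point. Lemma 3 and (3) give

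$$\operatorname{avg}_\theta\mathbb E_\theta\,\mathcal E_m(\hat p)\ge\rho\tau^2/16.$$

Finally, $\mathbb E\max_m\ge\max_m\mathbb E$, so the bound applies to both quantities in (b). □

### Proof of Theorem 4

Let $Z$ consist of the first digits of $J=q$ independent covariates. Use the laws of Lemma 3 with $k=n$ and $\tau^2=\min\{1/576,d/(28n)\}$. They belong to $\mathcal P_1$, and

$$Q^7\tau^{-20}\le e^{d/4}(576n)^{10}.$$

For a sufficiently large $C$, this is at most $2^d$, and $q\ge128\log(2n)$. Lemma 3 and (3) give an average excess risk of at least $\tau^2/8$. □

### Proof of Proposition 1

Call $\{m,m',m+m'\}$ a line, where $m\ne m'$ are in $\mathcal M$ and addition is modulo 2. There are $M(M-1)/6$ lines. For a line $\mathcal L$, let $u_{\mathcal L}$ equal $-1/2$ on $\mathcal L$ and zero elsewhere.

For every $y$, the sum $\sum_{m\in\mathcal L}\chi_m(y)$ equals $3$ or $-1$. Hence $\Phi(u_{\mathcal L})$ has $e_m\ge-1/3$ for some $m\in\mathcal L$. By the pigeonhole principle, one resolution $m^*$ has this property for $h\ge(2^d-2)/6$ lines $\mathcal L_1,\dots,\mathcal L_h$. These lines meet only at $m^*$, and $h<2^d$.

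Let $\zeta$ be a fair sign. Independently, let $T$ equal each of $1,\dots,h$ with probability $\rho/h$, and zero otherwise. Encode $T$ by $d$ signs. Take $\zeta$ and the products of $\zeta$ with these signs as first digits of the covariates.

Let $e^0_{m^*}=-\zeta/2$, and let all other $e_m^0$ vanish. This law belongs to $\mathcal P_1$. Define $\tilde e=u_{\mathcal L_l}$ on $\{\zeta=1,T=l\}$ for $l\ge1$, and $\tilde e=e^0$ elsewhere.

The forecast for $m^*$ is exact. Any other forecast is wrong on an event of probability at most $\rho/(2h)$. On that event its divergence is $\frac12\log(4/3)<1/6$. Its excess risk is thus at most $\rho/(12h)\le\rho/\{2(2^d-2)\}$.

On the event $\{\zeta=1,T\ge1\}$, which has probability $\rho/2$, the histogram $\Phi\circ\tilde e$ misses $e^0_{m^*}$ by at least $1/6$. By (3), $\mathcal E_{m^*}(\Phi\circ\tilde e)\ge\rho/144$. □
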